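# A Conjugate Direction Method Can Need Almost Linearly Many Cycles to Approximate the Analytic Center of a Cube

Claude

*Autonomous unpublished manuscript*

Kojima, Megiddo and Mizuno proved that, near the analytic center $\omega$ of a polytope in $R^n$, a cycle of exact line searches along $n$ Hessian-conjugate directions obeys a quadratic error bound, as a Newton step does. We show that the resemblance fails farther from $\omega$, even for a cube. Let the directions come from a Cholesky factorization of the Hessian, renewed in every cycle. For every sufficiently large $\epsilon$ and every $n\ge16\epsilon^2$, we construct a rotated cube and a starting point at Hessian distance $\epsilon$ from $\omega$ such that the distance exceeds $0.99\epsilon$ for $\Omega(\epsilon^2/\log^5\epsilon)$ cycles. A single line search along the Newton direction reaches $\omega$ exactly. For $n=\Theta(\epsilon^2)$ the bound is $\Omega(n/\log^5n)$ cycles, and it is tight up to logarithmic factors in terms of the initial potential gap. The same lower bound holds for recentering after one long step of Renegar's algorithm.

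*Keywords:* Analytic center; Conjugate direction method; Interior-point method; Lower bound

*AMS Subject Classification Numbers:* 90C05, 90C51, 90C60

## 1. INTRODUCTION

Consider a bounded polytope $P=\{x\in R^n: a_i^Tx\ge b_i\ (i=1,\dots,m)\}$ whose set $P_{\rm int}$ of strictly feasible points is nonempty. Its analytic center $\omega$ minimizes the potential function
$$F(x)=-\sum_{i=1}^m\log(a_i^Tx-b_i).$$
Write $\|d\|_x=(d^T\nabla^2F(x)d)^{1/2}$. By the distance from $x$ to the center we mean $\|x-\omega\|_\omega$.

Kojima, Megiddo and Mizuno [3] asked whether conjugate direction methods approximate $\omega$ as well as Newton's method does, and whether they can take its place in interior-point algorithms. They analyzed one cycle of the following iteration.

**Conjugate Direction Method**

*Step 0:* At the current point $v\in P_{\rm int}$, choose a $\nabla^2F(v)$-orthonormal basis $d^1,\dots,d^n$, and put $y^0=v$.

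*Step 1:* For $k=1,\dots,n$, let $y^k$ minimize $F$ on the line through $y^{k-1}$ with direction $d^k$.

*Step 2:* Replace $v$ by $y^n$, and begin a new cycle at Step 0.

THEOREM 1.1 (Theorem 1.2 of [3]) *A cycle started at distance $\epsilon\le1/6$ from $\omega$ ends at distance at most $23\sqrt n\,\epsilon^2$.*

The standard way to carry out Step 0 is to apply Gram–Schmidt orthogonalization, in the inner product $\nabla^2F(v)$, to the coordinate vectors. This gives the columns of $L^{-T}$, where $\nabla^2F(v)=LL^T$ is the Cholesky factorization. We call them the *Cholesky directions*.

The method is defined at every interior point, and it minimizes any strictly convex quadratic function in one cycle. One might therefore expect it to be effective wherever Newton's method is, or at least wherever all slacks are nearly equal to their values at $\omega$. Our main theorem rules this out. A *rotated cube* is a set $\{x:\|Bx\|_\infty\le1\}$ with $B$ orthogonal, described by its $m=2n$ facet inequalities.

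THEOREM 1.2 *There are absolute constants $C,\epsilon_0>0$ such that, for every $\epsilon\ge\epsilon_0$ and $n\ge16\epsilon^2$, some rotated cube in $R^n$ contains a point $v$ with $\|v-\omega\|_\omega=\epsilon$ and the following properties.*

(i) *With Cholesky directions, all points generated from $v$ in the first $\lfloor\epsilon^2/(C\log^5\epsilon)\rfloor$ cycles are at distance greater than $0.99\epsilon$ from $\omega$.*

(ii) *Each slack at $v$ differs from its value at $\omega$ by a fraction of at most $\epsilon/\sqrt n$, and $F(v)-F(\omega)\le\epsilon^2$.*

(iii) *One full Newton step from $v$ ends at distance at most $2\epsilon^3/n$ from $\omega$. One exact line search along the Newton direction ends at $\omega$.*

For every polytope with $n\ge2$ and every choice of conjugate directions, the neighborhood of Theorem 1.1 is reached in $O((F(v)-F(\omega))\log^2n)$ cycles (Corollary 2.2). Thus (i) is best possible up to logarithmic factors when $n$ is polynomial in $\epsilon$.

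The construction also applies to linear programming. To minimize $c^Tx$ over $P$, Renegar's algorithm [8] follows the minimizers $\omega_\mu$ of
$$F_\mu(x)=F(x)-m\log(\mu-c^Tx)$$
as the level $\mu$ decreases. In [3] it is suggested that the Conjugate Direction Method could do the recentering.

THEOREM 1.3 *For every sufficiently large $n$, there are a rotated cube in $R^n$, an objective $c$ and a level $\mu$ with the following property. Let $\mu'=(\mu+c^T\omega_\mu)/2$. The method with Cholesky directions, applied to $F_{\mu'}$ from $\omega_\mu$, stays at distance at least $\sqrt n/30$ from $\omega_{\mu'}$, in the norm of $\nabla^2F_{\mu'}(\omega_{\mu'})$, for $\Omega(n/\log^5n)$ cycles. One exact line search along the Newton direction reaches $\omega_{\mu'}$.*

Renegar's short steps achieve the same reduction of the level in $O(\sqrt m)$ updates, each leaving a bounded potential gap. By Corollary 2.2, they need only $O(\sqrt n\log^2n)$ cycles here. The long step therefore costs almost the square of that bound.

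The earlier lower bounds known to us are of two kinds. Powell [7] and Todd and Ye [10] constructed linear programs on which Newton-type directions are themselves slow, and the bounds in [1,2] come from central paths that are hard to approximate by few segments. Our examples are solved by one Newton line search, so the delay is due entirely to the conjugate directions. The second kind concerns cyclic coordinate descent on quadratic functions, as in Oswald [6] and Sun and Ye [9]. Those examples are solved in one cycle once the directions are conjugate. The closest in spirit is that of [9], where a dominant rank-one term of the Hessian obstructs all the coordinates. Here an obstruction has to be created anew within each cycle, after the Hessian has been factorized.

The construction works as follows. In each cycle, a new block of $O(\log\epsilon)$ directions drives the iterate to within $O(\epsilon^{-2})$ of a facet. There the repulsion of the facet cancels the derivative of the potential along *all* the remaining directions. In the next cycle the iterate leaves this facet, but another block drives it to another facet. We choose the blocks as the method proceeds, in the manner of the resisting oracles of Nemirovsky and Yudin [4].

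As a by-product, we determine the worst-case gain of one cycle in fixed dimension. If the Newton decrement $\lambda$ is large, a damped Newton step lowers $F$ by at least $\lambda-\log(1+\lambda)$ [5]. Proposition 2.3 shows that the correct order for a cycle is $\lambda^{1/n}$.

## 2. BASIC ANALYSIS

### 2.1. Symbols and Notation

We write $|\cdot|$ for the Euclidean norm and the spectral norm, and $e$ for a vector of ones. The Newton decrement is
$$\lambda(v)=\big(\nabla F(v)^T\nabla^2F(v)^{-1}\nabla F(v)\big)^{1/2}.$$
All constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

We use two elementary facts. If $\nabla^2\varphi\succeq I$ on a convex domain, then
$$\varphi(y)\le\varphi(x)\quad\Longrightarrow\quad|y-x|\le2|\nabla\varphi(x)|.\tag{1}$$
Also, for a strictly convex function with compact level sets, the result of an exact line search depends continuously on the starting point and the nonzero direction.

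### 2.2. The Decrease of the Potential in One Cycle

In this subsection the conjugate directions are arbitrary. Put $\Delta=F(v)-F(y^n)$ and $\ell=1+\log_2n$. The first lemma uses the dyadic splitting of Rademacher and Menshov. The same logarithm appears in the analysis of Gauss–Seidel iterations [6].

LEMMA 2.1 $\ \Delta\ge\min\{1/18,\ \lambda(v)^2/(72\ell^2)\}$.

*Proof* Take $v$ as the origin and $d^1,\dots,d^n$ as the coordinate vectors. On the ball $|x|\le1/2$, every slack is between $1/2$ and $3/2$ times its value at $0$. Hence $\frac49I\preceq\nabla^2F\preceq4I$ there.

The function $F$ is nonincreasing along the polygonal path $y^0,\dots,y^n$, whose segments are mutually orthogonal. It follows that $F(0)-F(x)\ge\frac29|x|^2$ along the path, for as long as it stays in the ball. If the path leaves the ball, then $\Delta\ge1/18$.

Otherwise $\Delta\ge\frac29|y^n|^2$. We have $\partial_kF(0)=\partial_kF(y^0)-\partial_kF(y^k)$. Split $(0,k]$ into dyadic intervals $(a,b]$, at most one of each length, and telescope this difference. For a fixed length, the squares of the resulting terms, summed over $k$, total at most
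$$\sum_{(a,b]}|\nabla F(y^a)-\nabla F(y^b)|^2\le16\sum_{(a,b]}|y^a-y^b|^2\le16|y^n|^2 .$$
There are at most $\ell$ lengths, so $\lambda(v)=|\nabla F(0)|\le4\ell|y^n|$. ∎

COROLLARY 2.2 *Let $0<r\le1$. In a run started at $v$, at most $648\,\ell^2r^{-2}(F(v)-F(\omega))$ cycles begin at distance $r$ or more from $\omega$.*

*Proof* Let $\epsilon=\|x-\omega\|_\omega\ge r$. Let $1+t_i$ be the ratio of the $i$th slack at $x$ to that at $\omega$, and put $q_i=t_i/(1+t_i)$. Then $|t|=\epsilon$, $\sum_it_i=0$ and $\|x-\omega\|_x=|q|\ge\epsilon/(1+\epsilon)$. Therefore
$$\lambda(x)|q|\ge\nabla F(x)^T(x-\omega)=\sum_i\frac{q_i^2}{1-q_i}\ge\frac{|q|^2}{1+|q|}.$$
This gives $\lambda(x)\ge\epsilon/(1+2\epsilon)\ge r/3$. Now apply Lemma 2.1. ∎

The next result is not needed later, but its example shows the mechanism in its simplest form.

PROPOSITION 2.3 *Every cycle satisfies $\Delta\ge\frac25\lambda(v)^{1/n}-1$. For every $n$, there are polytopes in $R^n$, with repeated inequalities, and points $v$ with arbitrarily large $\lambda(v)$, for which the Cholesky directions give $\Delta\le18n\,\lambda(v)^{1/n}$.*

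*Proof* Let $r^k\in R^m$ list the slacks at $y^{k-1}$ divided by those at $y^k$, and put $t_k=|r^k-e|$. Exactness of the line search means that $\sum_i(r^k_i-1)=0$. Hence
$$\Delta\ge F(y^{k-1})-F(y^k)=\sum_i(r_i^k-1-\log r_i^k)\ge\frac{t_k^2}{2(1+t_k)}\ge\frac{t_k-1}2 .$$
The componentwise product $\pi^k$ of $r^1,\dots,r^k$ thus satisfies $|\pi^k-e|\le\prod_{l\le k}(1+t_l)\le(2+2\Delta)^n$. Moreover,
$$\nabla F(v)^Td^k=(\nabla F(v)-\nabla F(y^k))^Td^k=\sum_i\frac{a_i^Td^k}{a_i^Tv-b_i}(\pi_i^k-1).$$
Since $\|d^k\|_v=1$, we obtain $\lambda(v)\le\sqrt n(2+2\Delta)^n$. The first assertion follows because $n^{1/(2n)}<5/4$.

For the second, take an integer $r\ge12n$, the point $v=0$, and
$$F(x)=-\log(1-e^Tx)-\sum_{i<j}\log\big(2-(x_i-x_j)^2\big)-r^{2n}\sum_k\log(1+r^{k-2n}x_k).$$
This is the potential of a bounded polytope. Its Hessian at $0$ is $nI+{\rm diag}(r^{2k-2n})$, so the Cholesky directions are the coordinate axes. At points with $x\ge0$ and $\sigma=1-e^Tx>0$,
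$$1/\sigma-2r^k\le\partial_kF(x)\le1/\sigma-r^k/3 .$$
By induction, the $k$th step is positive and ends with $r^{-k}/2\le\sigma\le3r^{-k}$. Its length is less than $3r^{1-k}$, so it lowers $F$ by at most $6r$. Finally, $\lambda(0)\ge(r^n-1)/\sqrt{n+1}$, which gives $r\le3\lambda(0)^{1/n}$. ∎

### 2.3. A Model Function

We now define a function that will be identified, in Section 3, with the potential of a cube restricted to a subspace. For $|t|<1$, let
$$\beta(t)=-\log(1-t^2),\qquad\psi(t)=\beta'(t)-2t=\frac{2t^3}{1-t^2}.$$
Then
$$|\psi(t)|\le\frac1{1-|t|},\qquad\psi'(t)\ge|\psi(t)|.\tag{2}$$
Let $\Lambda$ exceed a sufficiently large absolute constant, and put
$$K=\lceil2\log_2\Lambda\rceil,\qquad T=\lfloor\Lambda^2/(K^5+1)\rfloor .$$

Vectors in $R^{K+1}$ are indexed by $0,\dots,K$, and a prime on such a vector deletes component $0$. Define $u\in R^{K+1}$ by
$$u_k=2^{3-k}/K\quad(1\le k<K),\qquad u_K=-\sqrt K/\Lambda^2,\qquad u_0>0,\qquad|u|^2=1/2 .$$
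Thus $|u'|\le5/K$. Extend $\sqrt2u$ to an orthonormal basis by vectors $g^1,\dots,g^K$, and set
$$G(\alpha)=\beta(u^T\alpha)+K^4\sum_{l=1}^K\beta\Big(\frac{(g^l)^T\alpha}{\sqrt2K^2}\Big).$$
Since $\beta''\ge2$, we have $\nabla^2G\succeq I$ on the whole domain. Also $\nabla G(0)=0$ and $\nabla^2G(0)=I$.

We always write $\xi=u^T\alpha$. On the region
$$\mathcal R=\{\alpha:\ |\alpha|\le20K,\ |\xi|<1\},$$
the arguments of $\beta$ in the sum are $O(1/K)$. Hence, on $\mathcal R$,
$$\nabla G(\alpha)=\alpha+\psi(\xi)u+O(K^{-1}),\qquad\nabla^2G(\alpha)=I+\psi'(\xi)uu^T+O(K^{-2}),\tag{3}$$
$$\alpha_0=(\xi-u'^T\alpha')/u_0=O(1).\tag{4}$$

Let $Z$ be a smooth function on a bounded open interval containing $[-\Lambda/4,\Lambda/4]$. Assume that $Z''>0$, that $Z$ tends to infinity at both ends, and that
$$Z'(0)=-\Lambda,\qquad1\le Z''(z)\le10\quad\text{for }|z|\le\Lambda/4.\tag{5}$$
The model function is
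$$\Phi(\alpha^1,\dots,\alpha^T,z)=\sum_{i=1}^TG(\alpha^i)+Z(z).$$
We call $\alpha^i\in R^{K+1}$ the $i$th *block*. The coordinate vectors are denoted by $e^{i,k}$ and $e^z$.

For parameters $\tau_i\in[0,K]$, to be chosen later, define vectors in $R^{K+1}$ by
$$\gamma^i=(-10,\ K,\ \sqrt K,\dots,\sqrt K,\ \tau_i),\qquad w^i=\gamma^i/\Lambda .$$
Note that $|\gamma^i|\le2K$. We run the method on $\Phi$ from the origin. In each cycle, the directions are obtained by Gram–Schmidt orthogonalization, with respect to the Hessian, of the ordered basis
$$e^{i,k}+w^i_ke^z\quad(\text{in lexicographic order of }(i,k)),\qquad\text{followed by }e^z.\tag{6}$$
The $K+1$ line searches with first index $i$ form the *turn* of block $i$. The directions of the first $i$ turns span
$$V_i=\Big\{(\alpha^1,\dots,\alpha^T,z):\ \alpha^l=0\ (l>i),\ \ z=\sum_{l\le i}(w^l)^T\alpha^l\Big\}.$$
In particular, within a cycle, a block does not move before its turn. At a point of $V_T$ whose blocks all lie in $\mathcal R$,
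$$|z|\le T\cdot\frac{2K}\Lambda\cdot20K\le\frac{40\Lambda}{K^3}.\tag{7}$$
Our aim is to confine the first $T$ cycles to such points.

Call a value $\alpha$ of block $i$

- *safe* if $|\alpha|\le5K$, $|\xi|<1$ and $|(\alpha-\gamma^i)'|\le1+\psi'(\xi)$;
- *settled* if $|(\alpha-\gamma^i)'|\le1/2$ and $|\xi|\le1-2/K$.

If $\alpha$ is within distance $1/K$ of a settled value, then $|(\alpha-\gamma^i)'|\le1$, $|\xi|\le1-1/K$ and $\alpha_0=O(1)$. By (2) and (3), such a value satisfies
$$\alpha\text{ is safe}\quad\text{and}\quad|\nabla G(\alpha)|=O(K).\tag{8}$$

### 2.4. The Turn of a Block

Consider a cycle that starts at a point of $V_T$ whose blocks all have norm at most $5K$. Let $H={\rm diag}(H_1,\dots,H_T,h)$ be the Hessian of $\Phi$ at this point. Then $H_l\succeq I$, and $1\le h\le10$ by (5) and (7).

Call the turn of block $i$ in such a cycle *regular* if, when it begins, every block $l<i$ is within distance $1/(2K)$ of a settled value. Throughout this subsection we fix a regular turn and drop the index $i$ from $\gamma^i$, $w^i$ and $\tau_i$. Let $\hat y$ be the point at which the turn begins, and let $\hat\alpha$ be its $i$th block. Define
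$$N=1+h\sum_{l<i}(w^l)^TH_l^{-1}w^l,\qquad\eta=h/N,$$
$$\zeta=\frac1N\big(-hH_1^{-1}w^1,\dots,-hH_{i-1}^{-1}w^{i-1},0,\dots,0,1\big).$$
We have $N=1+O(K^{-3})$, so $0.9\le\eta\le10$. For $p\in R^{K+1}$, let $[p]$ be the vector that equals $p$ in block $i$ and is zero elsewhere. Put
$$Jp=[p]+(w^Tp)\zeta,\qquad\varphi(\alpha)=\Phi\big(\hat y+J(\alpha-\hat\alpha)\big),\qquad Q=H_i+\eta ww^T .$$

The first of the next three lemmas reduces the turn to a problem in $R^{K+1}$. The second treats a block that has already been used, and the third an unused block.

LEMMA 2.4 *Let $p^0,\dots,p^K$ be obtained from the coordinate vectors of $R^{K+1}$ by Gram–Schmidt orthogonalization with respect to $Q$. The turn consists of exact line searches on $\varphi$, from $\hat\alpha$, along $p^0,\dots,p^K$. Moreover, $\nabla^2\varphi\succeq I$.*

*For $\alpha\in\mathcal R$, the point $\hat y+J(\alpha-\hat\alpha)$ differs from $\hat y$ by $O(K^3/\Lambda^2)$ in each block $l<i$. At this point,*
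$$\zeta^T\nabla\Phi=-\Lambda\big(1+O(K^{-3})\big),\tag{9}$$
$$\nabla\varphi(\alpha)=\alpha-\gamma+\psi(\xi)u+O(K^{-1}).\tag{10}$$

*Proof* Substitution shows that $\zeta$ is $H$-orthogonal to $V_{i-1}$ and that $e^z-\zeta\in V_{i-1}$. Hence $\zeta^TH\zeta=\zeta^THe^z=\eta$. Each $[p]$ is $H$-orthogonal to both $V_{i-1}$ and $\zeta$. Therefore $Jp$ is the component of $[p]+(w^Tp)e^z$ that is $H$-orthogonal to $V_{i-1}$, and $J^THJ=Q$. The directions of the turn are thus multiples of $Jp^0,\dots,Jp^K$. Since $\varphi-G$ is convex, $\nabla^2\varphi\succeq I$.

For $\alpha\in\mathcal R$ we have $w^T(\alpha-\hat\alpha)=O(K^2/\Lambda)$, and each block of $\zeta$ is $O(K/\Lambda)$. This gives the bound on the displacement of the earlier blocks. They remain within $1/K$ of settled values, so (8) applies to them. By (5), (7) and (8),
$$N\zeta^T\nabla\Phi=Z'(z)-h\sum_{l<i}(w^l)^TH_l^{-1}\nabla G(\alpha^l)=-\Lambda+O(\Lambda/K^3)+O(TK^2/\Lambda).$$
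This proves (9). Now (10) follows from (3) and $\nabla\varphi=\nabla G+(\zeta^T\nabla\Phi)w$. ∎

We denote by $\alpha(k)$ the value of the block after the search along $p^k$, and put $\xi_k=u^T\alpha(k)$.

LEMMA 2.5 *If $\hat\alpha$ is safe, then every $\alpha(k)$ lies in $\mathcal R$, and $\alpha(K)$ is settled.*

*Proof* Put $\chi=\psi'(u^T\hat\alpha)\ge0$. Since $H_i=\nabla^2G(\hat\alpha)$, (3) gives
$$Q=I+\chi uu^T+O(K^{-2}).$$

The first search changes only component $0$, and by less than $2/u_0<3$. So $\alpha(0)\in\mathcal R$. Component $0$ of $\nabla\varphi$ vanishes there, and (4) and (10) give $\psi(\xi_0)=O(1)$. Thus $1-|\xi_0|$ is bounded below by a positive absolute constant.

The directions $p^1,\dots,p^K$ span $Y=\{p:(Qp)_0=0\}$. For $p\in Y$,
$$p_0+\chi u_0\,u^Tp=O(K^{-2}|p|).$$
Multiplying by $u_0$ and adding $u'^Tp'$ gives $(1+\chi u_0^2)u^Tp=O(|p|/K)$. Consequently, for $p,q\in Y$,
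$$(1+\chi)|u^Tp|=O(|p|/K),\qquad p_0=O(|p|/K),\tag{11}$$
$$p^TQq=p'^Tq'+O(K^{-2}|p||q|).\tag{12}$$
By (4), (10) and (11), at any $\alpha\in\mathcal R$ with $\psi(\xi)=O(1)$,
$$p^T\nabla\varphi(\alpha)=p'^T(\alpha-\gamma)'+O(|p|/K)\qquad(p\in Y).\tag{13}$$

Safety gives $|(\alpha(0)-\gamma)'|\le\min\{7K,1+\chi\}$. Apply (1) to the restriction of $\varphi$ to $\alpha(0)+Y$, using (13) at $\alpha(0)$. We obtain
$$|\alpha(k)-\alpha(0)|\le2\min\{7K,1+\chi\}+1\qquad(1\le k\le K).$$
Hence $\alpha(k)\in\mathcal R$, and (11) yields $\xi_k-\xi_0=O(1/K)$. In particular, $\psi(\xi_k)=O(1)$ and $|\xi_k|\le1-2/K$ for all $k$.

Normalize so that $|p^k|=1$, and let $k\ge1$. By (13), $(p^k)'^T(\alpha(k)-\gamma)'=O(1/K)$. The vector $\alpha(K)-\alpha(k)$ lies in $Y$, has norm $O(K)$, and is $Q$-orthogonal to $p^k$. So (12) gives
$$(p^k)'^T(\alpha(K)-\gamma)'=O(1/K)\qquad(1\le k\le K).$$
By (11) and (12), the Gram matrix of the $K$ vectors $(p^k)'\in R^K$ differs from $I$ by $O(K^{-2})$ in each entry, and hence by $O(1/K)$ in norm. It follows that $|(\alpha(K)-\gamma)'|=O(K^{-1/2})$, which is at most $1/2$. ∎

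LEMMA 2.6 *Suppose that blocks $i,\dots,T$ of $\hat y$ are zero. Then $|\alpha(k)|\le5K$ for all $k$. Moreover, $\tau\in[0,K]$ can be chosen so that $\alpha(K)$ is safe and, at the end of the turn, $d^T\nabla\Phi=0$ for every $d$ that is $H$-orthogonal to $V_i$.*

*Proof* By (10), $|\nabla\varphi(0)|\le2K+1$. So (1) gives the first assertion, for every $\tau\in[0,K]$.

*The step equations.* Let $w_{<k}$ be $w$ with components $k,\dots,K$ replaced by zeros, and let $e^k$ be the $k$th coordinate vector of $R^{K+1}$. Here $Q=I+\eta ww^T$, so we may take
$$p^k=e^k-\eta_kw_kw_{<k},\qquad\eta_k=\frac\eta{1+\eta|w_{<k}|^2}\in[\tfrac12,10].$$
Put $\nu_k=u^Tp^k$. Then
$$\nu_k=u_k+\frac{\eta_k\gamma_kA_k}{\Lambda^2},\qquad\text{where }A_k=-\sum_{l<k}\gamma_lu_l.\tag{14}$$
We have $A_1=10u_0$, and $A_k=10u_0-4+O(K^{-1/2})$ for $2\le k\le K$. Since $10u_0$ tends to $5\sqrt2$ as $\Lambda$ grows, $3\le A_k\le8$ for $1\le k\le K$.

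Write $\alpha(k)=\alpha(k-1)+s_kp^k$ and $\sigma_k=1-\xi_k>0$. Component $k$ of $\alpha(k)$ equals $s_k$, and $|p^k-e^k|=O(K^2/\Lambda^2)$. Thus (10) and the exactness of the line search give
$$s_k+\nu_k\psi(\xi_k)=\gamma_k+O(1/K),\qquad\sigma_k=\sigma_{k-1}-\nu_ks_k\qquad(1\le k\le K).\tag{15}$$
If $\nu_k>0$, the second equation shows that $s_k<\sigma_{k-1}/\nu_k$. Combining this with the first equation and (2), we obtain
$$\gamma_k\ge1,\ \ \sigma_{k-1}\le\frac{\gamma_k\nu_k}2\quad\Longrightarrow\quad\psi(\xi_k)\ge\frac{\gamma_k}{3\nu_k},\ \ \sigma_k\le\frac{3\nu_k}{\gamma_k}.\tag{16}$$

*Approach to the facet.* The hypothesis of (16) holds for $k=1$, because $\sigma_0<2$ and $\gamma_1\nu_1\ge4$. For $2\le k<K$, (14) gives $\nu_k>0$ and $\nu_{k-1}=O(\nu_k)$. The conclusion of (16) for $k-1$ therefore implies $\sigma_{k-1}=O(\nu_k/\sqrt K)$, and hence the hypothesis for $k$. As $2^K\ge\Lambda^2$, we arrive at
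$$\sigma_{K-1}\le3\nu_{K-1}/\sqrt K=O(\Lambda^{-2}).\tag{17}$$
None of the searches so far depends on $\tau$.

*The last search.* Let $E=V_i+Re^z$ be the coordinate space of the first $i$ blocks and $z$. Inside $E$, consider the $H$-orthogonal complement of $V_{i-1}$ and $Jp^0,\dots,Jp^{K-1}$. It is the plane spanned by
$$[e^K]\quad\text{and}\quad\zeta^*=\zeta-\eta[w_{<K}].$$
This plane does not depend on $\tau$, and the last direction of the turn is
$$Jp^K=[e^K]+\frac{\eta_K\tau}{\eta\Lambda}\,\zeta^* .$$
Let $D(\tau)$ be the value of $(\zeta^*)^T\nabla\Phi$ at the end of the turn. It is continuous in $\tau$. Exactness of the last search gives
$$\partial_KG(\alpha(K))+\frac{\eta_K\tau}{\eta\Lambda}D(\tau)=0,\tag{18}$$
while (3) and (9) give
$$D(\tau)=-\Lambda\big(1+O(K^{-3})\big)+\frac{\eta A_K}\Lambda\psi(\xi_K).\tag{19}$$

First let $\tau=0$, so that $\nu_K=u_K<0$. If $|u_K|\psi(\xi_K)\ge2$, then (15) gives $s_K\ge1$ and $\sigma_K\ge|u_K|$, contradicting (2). Hence $\psi(\xi_K)<2\Lambda^2/\sqrt K$, and (19) shows that $D(0)<0$.

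Next let $\tau=K$. By (14), $K/\Lambda^2\le\nu_K\le80K/\Lambda^2$. By (17), $s_K<\sigma_{K-1}/\nu_K=O(1/K)$. Also, (16) applies and yields $\psi(\xi_K)\ge\Lambda^2/240$. Therefore
$$\partial_KG(\alpha(K))=s_K+u_K\psi(\xi_K)+O(1/K)\le-\sqrt K/240+O(1/K)<0,$$
and (18) shows that $D(K)>0$.

Choose $\tau$ with $D(\tau)=0$. By (18), the derivative of $\Phi$ then vanishes along the whole plane spanned by $[e^K]$ and $\zeta^*$. It also vanishes along the blocks $l>i$, which are still zero. The $H$-orthogonal complement of $V_i$ is contained in the sum of these subspaces, as required.

Finally, (19) now gives $\psi(\xi_K)=\Theta(\Lambda^2)$. By (2), $\psi'(\xi_K)\ge7K\ge|(\alpha(K)-\gamma)'|$, so $\alpha(K)$ is safe. ∎

## 3. PROOF OF THE MAIN THEOREM

We first combine the turns into cycles.

LEMMA 3.1 *The parameters $\tau_1,\dots,\tau_T$ can be chosen so that every point generated in the first $T$ cycles on $\Phi$ satisfies $|z|\le40\Lambda/K^3$.*

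*Proof* We prove the following statement by induction on $j=0,\dots,T$. One can choose $\tau_1,\dots,\tau_j$ so that

(a) the points generated in the first $j$ cycles do not depend on the remaining parameters;

(b) these points lie in $V_j$, and their blocks lie in $\mathcal R$;

(c) after cycle $j$, blocks $1,\dots,j$ are safe.

There is nothing to prove for $j=0$. Assume the statement for $j-1$, and consider cycle $j$.

The turn of block $1$ is regular. If the turn of a block $i<j$ is regular, Lemma 2.5 shows that the block stays in $\mathcal R$ and is settled at the end of its turn. By Lemma 2.4, each later regular turn that stays in $\mathcal R$ moves this block by $O(K^3/\Lambda^2)$. The total displacement is $O(TK^3/\Lambda^2)=O(K^{-2})$, which is less than $1/(2K)$. By induction on $i$, the turns $1,\dots,j$ are all regular.

The first $j-1$ turns do not depend on $\tau_j,\dots,\tau_T$, and they leave blocks $j,\dots,T$ at zero. Choose $\tau_j$ by Lemma 2.6. Whatever $\tau_{j+1},\dots,\tau_T$ may be, the remaining directions of the cycle are $H$-orthogonal to $V_j$. So all the remaining steps are zero. This proves (a) and (b). Block $j$ is safe by Lemma 2.6, and the earlier blocks are safe by (8). This proves (c).

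The lemma now follows from (b) and (7). ∎

### 3.1. Embedding the Model in a Cube

The cube $\|t\|_\infty\le1$ in $R^n$ has potential $\sum_j\beta(t_j)$ and center $0$. Its Hessian is at least $2I$ everywhere, and equals $2I$ at the center.

Let $M=\lceil n/2\rceil$, and suppose that $\Lambda^2\le n-M$. Map the model variables to a point $t\in R^n$ by assigning disjoint groups of coordinates as follows:

- for each $i$, one coordinate equals $u^T\alpha^i$;
- for each $i$ and $l$, a group of $K^4$ coordinates all equal $(g^l)^T\alpha^i/(\sqrt2K^2)$;
- a *main group* of $M$ coordinates all equal $t(z)$, an affine function of slope $\pm1/\sqrt{2M}$;
- the unused coordinates are zero.

There are enough coordinates, since $T(K^5+1)\le\Lambda^2$. This map is an affine bijection onto the subspace $X$ of vectors that are constant on each group and zero on the unused coordinates. On $X$, the potential equals $\Phi$ with $Z(z)=M\beta(t(z))$.

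Carry the basis (6) into $X$ by the linear part of this map, and append any basis of $X^\perp$. At a point of $X$, the gradient of the potential lies in $X$, and the Hessian maps $X$ onto $X$. Hence orthogonalizing the extended basis gives the directions of the model, followed by directions in $X^\perp$ along which the steps are zero. The run in the cube therefore reproduces the run on $\Phi$.

The same argument applies if we add to the potential a smooth convex function of the mean of the main group. Only $Z$ changes.

Up to sign, Gram–Schmidt directions depend only on the nested subspaces spanned by the initial segments of the basis. We may therefore replace the extended basis by its Euclidean orthonormalization. Let $B$ be the orthogonal matrix with these columns. In the variables $x=B^Tt$, the polytope is a rotated cube, and the directions are exactly its Cholesky directions.

### 3.2. Proof of Theorem 1.2

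Put $\theta=\epsilon/\sqrt{2M}$, so that $\theta\le\epsilon/\sqrt n\le1/4$. Take $t(z)=(z-\epsilon)/\sqrt{2M}$ and $Z(z)=M\beta(t(z))$. Then
$$\Lambda=-Z'(0)=\frac\epsilon{1-\theta^2}\in\Big[\epsilon,\frac{16}{15}\epsilon\Big],\qquad\Lambda^2\le n-M .$$
For $|z|\le\Lambda/4$ we have $|t(z)|\le1/2$, and so $Z''=\beta''(t(z))/2\in[1,3]$. Thus (5) holds, and $\Lambda$ is large enough if $\epsilon_0$ is.

Let $v$ correspond to the origin of the model. In the variables $t$, its main coordinates are $-\theta$ and all others are zero. Hence
$$\|v-\omega\|_\omega^2=2M\theta^2=\epsilon^2,\qquad F(v)-F(\omega)=M\beta(\theta)\le\frac{M\theta^2}{1-\theta^2}\le\epsilon^2 .$$
Every slack is $1$ at $\omega$ and lies in $[1-\theta,1+\theta]$ at $v$. This proves (ii).

Choose the parameters by Lemma 3.1. Counting only the main group, we find that every point $y$ generated in the first $T$ cycles satisfies
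$$\|y-\omega\|_\omega\ge|z-\epsilon|\ge\epsilon-40\Lambda/K^3>0.99\epsilon .$$
Since $T=\Omega(\epsilon^2/\log^5\epsilon)$, this proves (i).

Newton's method is affinely invariant, and on the cube it acts on each coordinate by
$$t\mapsto t-\frac{\beta'(t)}{\beta''(t)}=\frac{2t^3}{1+t^2}.$$
It therefore multiplies $v-\omega$ by the scalar $2\theta^2/(1+\theta^2)\le2\epsilon^2/n$. Both assertions of (iii) follow. ∎

### 3.3. Proof of Theorem 1.3

Let the objective be the mean of the main group, and put $\mu=-\frac12+\frac{3n}{2M}$. Since $m=2n$ and $\beta'(-1/2)=-4/3$, the center $\omega_\mu$ has main coordinates $-1/2$ and all other coordinates zero. Thus $\mu'=-\frac12+\frac{3n}{4M}$. Take
$$t(z)=-\frac12-\frac z{\sqrt{2M}},\qquad Z(z)=M\beta(t(z))-2n\log(\mu'-t(z)).$$
Then $\Lambda=-Z'(0)=\frac23\sqrt{2M}$, and $\Lambda^2=8M/9\le n-M$ for large $n$. For $|z|\le\Lambda/4$ we have $|t(z)|\le2/3$ and $\mu'-t(z)\ge5/6$. Hence
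$$1\le Z''(z)=\frac{\beta''(t(z))}2+\frac n{M(\mu'-t(z))^2}\le8,$$
and (5) holds.

The origin of the model corresponds to $\omega_\mu$. The new center $\omega_{\mu'}$ has all blocks zero and, by (5), has $z\ge\Lambda/10$. By Lemma 3.1, the $z$-coordinates of the iterates differ from that of $\omega_{\mu'}$ by at least $\Lambda/20\ge\sqrt n/30$ during $T=\Omega(n/\log^5n)$ cycles. As $\nabla^2F_{\mu'}\succeq2I$, the distance is at least this difference.

At $\omega_\mu$, the gradient of $F_{\mu'}$ is a multiple of the indicator vector of the main group, which is an eigenvector of the Hessian. The Newton line is therefore the $z$-axis of the model, and it contains $\omega_{\mu'}$. ∎

## 4. CONCLUDING REMARKS

The eigenvectors of the Hessian, in decreasing order of the eigenvalues, are another natural choice of conjugate directions. Theorem 1.2 holds for them too, with a parallelotope in place of the rotated cube.

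To see this, substitute $x=S\tilde x$, where $S={\rm diag}(s,s^2,\dots,s^n)$ and $s>0$ is small. Let $H$ be the Hessian in the original variables. Expressed in those variables, the $k$th eigenvector of $SHS$ is a direction $d$ with $Hd=\kappa_kS^{-2}d$. By the Courant–Fischer theorem, $\kappa_k/s^{2k}$ lies between the extreme eigenvalues of $H$. Normalize so that $d^THd=1$, and let $s\to0$. Then $(Hd)_l\to0$ for $l<k$ and $d_l\to0$ for $l>k$. So $d$ tends, up to sign, to the $k$th Cholesky direction, uniformly on compact sets of positive definite $H$. Part (i) consists of strict inequalities for finitely many line searches, so it persists for small $s$. Parts (ii) and (iii) are affinely invariant.

The lower bounds do not cover every way of choosing the directions. A rule that puts the Newton direction first solves the examples of Theorems 1.2 and 1.3 at once, and the construction says nothing about directions drawn at random in each cycle. The results are asymptotic, with large constants, and we give no bound on the bit length of $B$.

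Two questions remain. One is to close the logarithmic gap between Theorem 1.2 and Corollary 2.2. The other is whether every deterministic rule that sees only the Hessian admits an example of the same kind.
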